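\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\NBS}{\mbox{\tt NBS}}
\newcommand{\Gd}{G_{\mathrm{dir}}}
\newcommand{\Gu}{G_{\mathrm{und}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\join}{\mathrm{join}}

\title{Precomputed Heuristics and Bidirectional Search\\ Do Not Multiply Their Savings in Randomly Named Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a uniform tree where brute-force search needs about $N$ expansions, bidirectional search needs about $\sqrt N$, and forward search with a precomputed table of $S$ bits needs about $N/S$. An algorithm that obtained both savings would need about $\sqrt{N/S}$. This paper proves that no such algorithm exists when the states have random names and the table is built before the start state is known. For every fixed $\delta>0$, an algorithm that makes $T$ expansions, with $1\le T\le N^{-\delta}\min\{\sqrt N,N/S\}$, solves a random instance with polynomially small probability. The table may be any function of the state space and the goal, and the algorithm may use it in any way while it expands previously generated states in both directions. In this model, therefore, the better of bidirectional brute-force search and unidirectional table-guided search is optimal up to a factor $N^{o(1)}$, over all algorithms and all heuristics of the given size.
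\end{abstract}

\section{Introduction}

Heuristics and bidirectional search each reduce the cost of finding a path, and since the work of Pohl~\cite{pohl} the aim of bidirectional heuristic search has been to obtain both reductions at once. Consider a tree with branching factor $b$ and solution depth $d$, and let $N=b^d$. Meeting in the middle reduces the number of expansions to about $\sqrt N$. A table of about $S$ states around the goal reduces it to about $N/S$. If meeting in the middle could be applied to the work that the table leaves, the cost would be about $\sqrt{N/S}$.

Gains of this size are rarely seen. Chen, Holte, Zilles and Sturtevant~\cite{nbs} showed that the choice of front-to-end algorithm is not the cause. For given consistent heuristics, their algorithm \NBS\ is within a factor of two of every admissible front-to-end algorithm in necessary expansions. Yet in their experiments A* tends to win when the heuristic is strong, and bidirectional search gains ground as the heuristic weakens. Their theorem treats the heuristic as given. It leaves open whether the same memory, filled with different information and used in a different way, could deliver both savings.

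We answer this question for uniform trees whose states have random names, so that nothing can be learned from a name except through precomputation and search. A table of $S$ bits is computed from the entire state space and the goal. A start state is then drawn, and an arbitrary algorithm searches from both ends with free access to the table. For $S=N^\gamma$ with $0\le\gamma<1$, we prove that the least achievable expected number of expansions is
\[
\min\{\sqrt N,\;N/S\}\cdot N^{\pm o(1)} .
\]
Thus a table of up to $\sqrt N$ bits gives no polynomial improvement on bidirectional brute-force search. With a larger table, backward expansions give no polynomial improvement on forward search. At $S=\sqrt N$, each technique alone achieves exponent $1/2$, and the two together still achieve $1/2$ rather than $1/4$.

The lower bound does not assume that the table encodes distance estimates. It covers front-to-end and front-to-front heuristics, admissible or not, as well as learned policies and hashing schemes, provided that what they know about the names fits in $S$ bits. Its difficulty comes from the backward expansions. They let the algorithm reread the data from which the table was built, at places that depend on everything it has seen in the forward direction. In other problems this ability does yield the cost $\sqrt{N/S}$.

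\section{Related Work}

Optimality for a given heuristic has been studied for A*~\cite{dechter} and for bidirectional search~\cite{eckerle,nbs}. Without heuristics, a version of bidirectional Dijkstra is instance-optimal on positively weighted multigraphs~\cite{haeupler}, and simple graphs are treated in~\cite{bertram,pozar}. None of this work optimizes over the contents of the heuristic.

Kaindl and Kainz~\cite{kaindl} and Holte et al.~\cite{mm} examine when bidirectional heuristic search is effective. Closest to our result is the thesis of Barker and Korf~\cite{barker} that a front-to-end algorithm will usually be dominated by unidirectional heuristic search or by bidirectional brute-force search. They support it with an intuitive argument and experiments, and they give an instance on which it fails. We prove an asymptotic form of it for randomly named trees, comparing algorithms at equal table size and dropping the restriction to front-to-end search.

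The cost $N/S$ for unidirectional search with pattern databases was proposed by Korf~\cite{korf} and studied by Holte and Hern\'adv\"olgyi~\cite{hh}. Our upper bound is perimeter search~\cite{dillenburg,manzini}. Eden, Indyk and Xu~\cite{eden} prove lower bounds for A* with consistent heuristics computed from short labels.

Search with a precomputed table is also studied in cryptography, following Hellman~\cite{hellman}. For discrete logarithms in a generic group of order $N$ the two savings do multiply: the optimal cost is about $\sqrt{N/S}$~\cite{bl,cgk}. The standard lower-bound method, presampling~\cite{unruh,cdgs}, replaces an $S$-bit table and $T$ queries by about $ST$ input values known in advance. In our setting these could be a perimeter of $ST$ states, after which about $N/(ST)$ expansions suffice. That method therefore stops at $T\approx\sqrt{N/S}$, which is the bound we wish to exclude. Related difficulties arise for short hash collisions~\cite{agl}, where access to inverses is known to allow new attacks~\cite{fgk}.

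Our proof draws on several existing ideas. Hiding a random part of the input is related to cell sampling~\cite{ptw}, and the game we obtain is a nested form of lopsided set disjointness~\cite{mnsw,patrascu}. Razborov~\cite{razborov} and Klauck~\cite{klauck} showed that a rectangle which is large on disjoint inputs stays large when intersections are added. Klauck combined this with a comparison between $k$ and $2k$ intersections to prove a direct product theorem. We alternate steps of these two kinds over the levels of a tree. To our knowledge this induction and the resulting bound are new.

\section{Terminology and Notation}

Fix an integer $b\ge2$, let $d$ tend to infinity, and put $N=b^d$. We write $[m]$ for $\{1,\dots,m\}$. All edges have cost 1. The results hold for each of two state spaces.

\begin{itemize}
\item $\Gu$ consists of the states within distance $d+N$ of $goal$ in the undirected tree of degree $b+1$. The large radius keeps the boundary out of reach.
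\item $\Gd$ is built from a complete $b$-ary tree of height $d$ whose edges point towards its root, $goal$. Each state at distance $j\ge1$ from $goal$ is given $b-1$ additional successors. Each of these is the root of a new complete $b$-ary tree of height $j-1$ whose edges point away from that root. There are fewer than $2N^2$ states.
\end{itemize}

In both cases the underlying undirected graph is a tree. A \emph{start state} is a state whose distance to $goal$ is $d$. It has a unique optimal solution path, and every solution visits all the states of that path.

Let $G$ be either space, with $|G|$ states, and let $\lambda\ge3\log_2|G|$ be an integer. A \emph{naming} is an injective map from the states to $\{0,1\}^\lambda$. For $\Gd$, names of $O(\log N)$ bits are enough. A \emph{random instance} consists of a uniformly random naming and an independent, uniformly random start state.

As in~\cite{eckerle,nbs}, a search extends forward paths from $start$ and backward paths from $goal$. Expanding a previously generated forward path generates its one-edge extensions and reveals the names of their last states, in sorted order. Backward expansion does the same with predecessors. We count all expansions.

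\begin{definition}
An \emph{$S$-bit scheme} consists of a preprocessor and a search algorithm. The preprocessor maps the naming to a table of $S$ bits. The search algorithm receives the table and the names of $start$ and $goal$, performs expansions, and outputs a sequence of names. It \emph{solves} the instance if this sequence is a solution path. Both parts may depend on $G$, may share random bits, and may use unlimited time and working memory.
\end{definition}

For example, \NBS\ is the search algorithm of an $S$-bit scheme whenever its two heuristics are computed from such a table and from names that it has seen.

\section{The Tradeoff Between Table Size and Node Expansions}

Our main result is the following lower bound.

\begin{theorem}\label{thm:main}
For every $b\ge2$ and $0<\delta<1/2$ there is a $c>0$ such that the following holds for $\Gu$ and $\Gd$ when $d$ is sufficiently large. Let $S,T\ge1$ be integers with
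\[
T\le N^{-\delta}\min\{\sqrt N,\;N/S\}.
\]
Then an $S$-bit scheme that makes at most $T$ expansions solves a random instance with probability at most $N^{-c}$.
\end{theorem}

The proof occupies Sections~\ref{sec:game} to~\ref{sec:reduction}. Two standard algorithms nearly attain the bound.

\begin{theorem}\label{thm:upper}
On $\Gu$ and $\Gd$, bidirectional breadth-first search finds the optimal solution with $O(\sqrt N)$ expansions and no table. For $\sqrt N\le S\le N$ there is an $S$-bit scheme that uses only forward expansions, always finds the optimal solution, and makes $O((N/S)\log N)$ expansions in expectation on a random instance.
\end{theorem}

\begin{proof}
Two breadth-first searches meet by depth $\lceil d/2\rceil$, which gives the first statement.

For the second, call the first $\lceil3\log_2N\rceil$ bits of a name its fingerprint. Store, in breadth-first order, the fingerprints of all states whose distance to $goal$ is at most $j$, for the largest $j\le d$ that fits. Then $b^j=\Omega(S/\log N)$. Search forward to depth $d-j$, find a state whose fingerprint is stored at distance $j$, and follow the stored fingerprints for $j$ steps. This costs $O(b^{d-j}+j)$ expansions. It succeeds if the $O(N)$ states within $d$ forward steps of $start$ or $d$ backward steps of $goal$ have distinct fingerprints, which fails with probability $O(1/N)$. If $goal$ is not reached, run a forward breadth-first search at cost $O(N)$.
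\end{proof}

\begin{corollary}\label{cor:exponent}
Fix $0\le\gamma<1$ and let $S=\lceil N^\gamma\rceil$. Among $S$-bit schemes that solve every instance of $\Gu$, or every instance of $\Gd$, the least expected number of expansions on a random instance is
\[
N^{\min\{1/2,\,1-\gamma\}\pm o(1)}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. Let $T=\lfloor N^{-\delta}\min\{\sqrt N,N/S\}\rfloor$ for a small fixed $\delta>0$. A scheme with expected cost at most $T/2$ would succeed within $T$ expansions with probability at least $1/2$, contrary to Theorem~\ref{thm:main}.
\end{proof}

\section{A Probing Game}\label{sec:game}

We first describe the plan informally. Select somewhat more than $S$ start states at random and hide the names around them. The hidden names form an array with one row for each selected start. Each solution path is cut into segments, and column $\ell$ holds the names in the part of the tree that branches off the $\ell$th segment. The table is too small to say much about a typical row. The backward search does not know which starts were selected, so it meets few cells in the first columns, and more in the columns nearer the goal.

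Now give the algorithm a forward tree with fresh random names. It cannot solve this instance. We replace the fresh names by those of a true row, one column at a time and beginning with the last, and show that the algorithm goes on failing. The replacement has to be made at many nodes simultaneously, so we work with a forest.

Throughout Sections~\ref{sec:game} and~\ref{sec:planting}, $r\ge2$ and $c_0$ are constants, $K$ is a sufficiently large integer, and
\[
K^r\le S\le K^{c_0},\qquad m=KS.
\]
Implied constants depend only on $r$ and $c_0$. We also set
\[
\alpha=K^{-1/5},\qquad M=K^{1/(10r+10)},\qquad \eps_\ell=M^{-2\ell}.
\]
Thus $\alpha=\eps_{r+1}\le\eps_\ell$ for all $\ell\le r+1$.

\paragraph{Inputs.}
There are finite nonempty sets $\Omega_1,\dots,\Omega_r$ of \emph{blocks} and $Y_1,\dots,Y_r$ of \emph{items}. Their sizes are unrestricted. We have $Y_r=[m]\times\Omega_r$, and the first component of such an item is its \emph{pointer}. For $\ell<r$ an item consists of a label and $K$ children, so $Y_\ell=\Lambda_\ell\times Y_{\ell+1}^K$ for some set $\Lambda_\ell$. For each $\ell<r$ and $i\in[K]$ we are given a bijection
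\[
\join_i:\Omega_\ell\times Y_{\ell+1}\to Y_\ell
\]
such that the $i$th child of $\join_i(x,y)$ is $y$. A block is thus what remains of an item when one child is removed.

The input is a forest $X\in Y_1^K$. It has $K^\ell$ nodes at \emph{level} $\ell$, each carrying an item in $Y_\ell$. The nodes at level $r$ are its leaves. There is also an $m\times r$ array $W$ whose cells $W(w,\ell)$ are independent and uniform in $\Omega_\ell$. Let $\mu_0$ be the distribution in which $X$ is uniform and independent of $W$.

\begin{definition}
A \emph{protocol} consists of a function $z(W)\in\{0,1\}^S$, a fixed set $R\subseteq[m]$ of \emph{free rows}, and a deterministic player. The player sees $X$, $z(W)$ and the free rows. It adaptively probes at most $K^{\ell-1}$ cells of column $\ell$, for each $\ell$, and then accepts or rejects. $\Pi_\ell$ denotes the set of addresses probed in columns numbered at most $\ell$.

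For $1\le\ell\le r+1$, an \emph{$\ell$-event} is an event of the form ``the protocol accepts and $(W,\Pi_\ell)\in E$'', where $E$ is any set and the protocol has at most $\ell K^r$ free rows.
\end{definition}

Every $\ell$-event is an $(\ell+1)$-event. If $e^{H_\ell}$ is the number of possible values of $\Pi_\ell$, then
\begin{equation}\label{eq:addresses}
H_\ell=O(K^{\ell-1}\log K).
\end{equation}

\begin{definition}
The \emph{planted distribution} $\mu_{\ell,n}$ is generated as follows. Draw $(W,X)$ from $\mu_0$ and \emph{mark} each leaf independently with probability $n/K^r$. Then process the levels $j=r,r-1,\dots,\ell$ in turn.
\begin{itemize}
\item A leaf $u$ is \emph{ready} if it is marked. Its item is denoted $(w_u,x_u)$.
\item A node $u$ at level $j<r$ is \emph{ready} if exactly one leaf below it is marked and the child leading to that leaf, say the $i$th, has been planted. Then $w_u$ is the pointer of that leaf, and $x_u$ is defined by writing the item at $u$ as $\join_i(x_u,y)$.
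\item Each ready node $u$ at level $j$ is \emph{planted} independently with probability $1-\alpha$. Planting replaces its block $x_u$ by $W(w_u,j)$.
\end{itemize}
\end{definition}

Nothing is planted in $\mu_{r+1,n}$. In $\mu_{\ell+1,n}$ the ready nodes at level $\ell$ are determined but have not yet been planted. A \emph{configuration} is the resulting forest together with the sets of marked and planted nodes. For $\ell\le r$ and $p=n/K^\ell\le1/100$, the following properties of $\mu_{\ell+1,n}$ follow from the definition.

\begin{enumerate}
\item[(P1)] Given $W$, the subtrees at level $\ell$ are independent. Each contains a mark with probability at most $p$, and its root is ready with probability at least $p(1-p)(1-\alpha)^r\ge0.9p$. These probabilities do not depend on $W$. A subtree without marks is uniform.
\item[(P2)] Given $W$ and given that a node $u$ at level $\ell$ is ready, the distribution of the configuration in its subtree does not depend on $n$, and $(w_u,x_u)$ is uniform in $[m]\times\Omega_\ell$. The blocks of the ready nodes at level $\ell$ are independent and uniform even given $W$ and the rest of the configuration.
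\item[(P3)] Column $\ell$ of $W$ is independent of the configuration and the other columns taken together.
\end{enumerate}

The central fact about the game is that planting cannot make an $\ell$-event much less likely.

\begin{theorem}\label{thm:plant}
For each $1\le\ell\le r+1$ there is a number $C_\ell$ with $1\le C_\ell\le(\log K)^{O(1)}$ such that, for every $\ell$-event $\cE$ and every real $n$ with $1\le n\le K^{\min\{\ell,r\}}/100$,
\[
\mu_{\ell,n}(\cE)\ \ge\ e^{-\eps_\ell n}\bigl(\mu_0(\cE)/e\bigr)^{C_\ell}.
\]
\end{theorem}

\section{Planting One Level at a Time}\label{sec:planting}

We prove Theorem~\ref{thm:plant} by downward induction on $\ell$. It holds for $\ell=r+1$ with $C_{r+1}=1$. For the rest of this section, fix $\ell\le r$, assume the theorem for $\ell+1$, and write $C=C_{\ell+1}$ and $\eps=\eps_{\ell+1}$. A ``ready node'' is a ready node at level $\ell$.

The table and the probes may rule out a small set of blocks for each row. We must show that the blocks of ready nodes seldom fall in these sets. A union bound over $\Pi_\ell$ does this when there are many more ready nodes than probes in columns $1,\dots,\ell$. The next lemma gives the same conclusion when there are few.

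\begin{definition}
A \emph{test} scans the ready nodes from left to right. At node $u$ it selects a set $B_u$ containing at most an $\alpha$ fraction of $[m]\times\Omega_\ell$. The set is a function of $W$, $\Pi_\ell$, the position of $u$, and the \emph{history}, which lists the positions and pairs $(w_v,x_v)$ of the earlier ready nodes. Node $u$ \emph{fails} if $(w_u,x_u)\in B_u$ and \emph{passes} otherwise. The \emph{score} is the number of nodes that fail.
\end{definition}

\begin{lemma}\label{lem:test}
Let $1\le n\le K^\ell/100$ and $k\ge(C+M\eps n)\ln K$. For every protocol with at most $\ell K^r$ free rows and every test,
\[
\mu_{\ell+1,n}(\text{accept and score}\ge k)\ \le\ e^{-k/(8C)}.
\]
\end{lemma}

The idea is to add $M$ times as many ready nodes. By the induction hypothesis, the old nodes keep a high score with some probability. Old and new ready nodes have the same distribution, so many new nodes must then fail as well. After a constant number of repetitions the union bound applies.

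\begin{proof}
Let $n_j=nM^j$ and $k_j=k(M/16)^j$. Let $J$ be the largest integer with $n_J\le K^\ell/100$. Since $M^J\le K^r$, we have $J=O(1)$. For $0\le j\le J$,
\begin{equation}\label{eq:kj}
k_j\ge C\ln K\qquad\text{and}\qquad k_j\ge16^{-J}\eps n_{j+1}\ln K.
\end{equation}

Let $\nu_0=\mu_{\ell+1,n}$. To sample $\nu_{j+1}$, first sample $\nu_j$. Keep every subtree at level $\ell$ that contains a mark, and call its root \emph{old}. Replace each other subtree at level $\ell$ by an independent one, drawn given $W$ as in $\mu_{\ell+1,n_{j+1}}$. Under $\nu_j$ the subtrees at level $\ell$ are independent given $W$, and each contains a mark with probability at most $2n_j/K^\ell$.

We show by downward induction on $j$ that every test satisfies
\begin{equation}\label{eq:claim}
\nu_j(\text{accept and score}\ge k_j)\ \le\ e^{-k_j/(8C)}.
\end{equation}
The lemma is the case $j=0$.

\emph{The case $j=J$.} Run the test with a fixed value in place of $\Pi_\ell$. Given $W$ and the earlier subtrees, a node is ready and fails with probability at most $2\alpha n_J/K^\ell$, by (P2). Hence the expectation of $e^{\text{score}}$ is at most $e^{4\alpha n_J}$. Markov's inequality and a union bound show that the probability in~\eqref{eq:claim} is at most
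\[
\exp(H_\ell+4\alpha n_J-k_J).
\]
We have $\eps\ge\alpha$ and $n_{J+1}>K^\ell/100$. By~\eqref{eq:addresses} and~\eqref{eq:kj}, both $H_\ell$ and $\alpha n_J$ are therefore $o(k_J)$, and~\eqref{eq:claim} follows.

\emph{From $j+1$ to $j$.} Fix a test and let $P$ be the probability in~\eqref{eq:claim}. Under $\nu_{j+1}$, define the \emph{old score} by applying this test to the old ready nodes only, using the set $\Pi_\ell$ produced by the run on the whole new input. Let
\[
P'=\nu_{j+1}(\text{accept and old score}\ge k_j).
\]
We bound $P'$ from both sides.

For the lower bound, let $\sigma$ record which nodes are old, along with the initial items, marks and planting decisions used to build their subtrees. This record is independent of $W$. The old subtrees are determined by $\sigma$ and the at most $K^r$ rows to which their marked leaves point. For fixed $\sigma$, define a new protocol that adds these rows to its free rows, overwrites the old positions of its input with the old subtrees, and runs the given protocol.

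For the new protocol, ``accept and old score $\ge k_j$'' is an $(\ell+1)$-event. Its probability under $\mu_0$ is the probability of the event in~\eqref{eq:claim} given $\sigma$. Its probability under $\mu_{\ell+1,n_{j+1}}$ is the probability of the event defining $P'$ given $\sigma$. Apply Theorem~\ref{thm:plant} at level $\ell+1$ and average over $\sigma$. Jensen's inequality gives
\begin{equation}\label{eq:lower}
P'\ \ge\ e^{-\eps n_{j+1}}(P/e)^C.
\end{equation}

For the upper bound, condition on $W$ and the final configuration, but not on which nodes are old. This determines the run of the protocol. By (P1) and (P2), the ready nodes are old independently, each with the same probability $\rho$. This probability does not depend on the conditioning, and
\[
\rho\ \le\ \frac{2n_j/K^\ell}{(1-2n_j/K^\ell)\cdot0.9\,n_{j+1}/K^\ell}\ \le\ \frac4M.
\]
We may therefore decide which ready nodes are old by tossing, for each position at level $\ell$, an independent coin that shows heads with probability $\rho$.

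For each outcome of the coins, define a new test on \emph{all} the ready nodes. At $u$ it selects the set that the given test would select if the history contained only the earlier ready nodes whose coins show heads. Call its score the \emph{new score}. The old score is exactly the number of failing nodes whose coins show heads. By~\eqref{eq:claim} for $j+1$, applied to each outcome of the coins,
\[
\Pr[\text{accept and new score}\ge k_{j+1}]\le e^{-k_{j+1}/(8C)}\le e^{-k_j/2},
\]
because $M\ge64C$.

Given $W$ and the configuration, whether $u$ fails depends only on the coins to its left. Exposing the coins from left to right thus shows that
\[
\exp\bigl(\text{old score}-(e-1)\rho\cdot\text{new score}\bigr)
\]
has expectation at most 1. Since $\rho k_{j+1}\le k_j/4$,
\[
\Pr[\text{old score}\ge k_j\text{ and new score}<k_{j+1}]\le e^{-k_j+(e-1)k_j/4}\le e^{-k_j/2}.
\]
Hence $P'\le2e^{-k_j/2}$. Together with~\eqref{eq:lower} and~\eqref{eq:kj}, this yields
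\[
C\ln(1/P)\ \ge\ k_j/2-\ln2-C-\eps n_{j+1}\ \ge\ k_j/8,
\]
which is~\eqref{eq:claim}.
\end{proof}

We can now plant level $\ell$. The test we use checks whether each block is still a plausible value for its cell.

\begin{proof}[Proof of Theorem~\ref{thm:plant} for level $\ell$]
Let $\cE$ be the $\ell$-event ``accept and $(W,\Pi_\ell)\in E$''. We may assume $\mu_0(\cE)>0$. Put $L=\ln(1/\mu_0(\cE))$. No leaf is marked with probability at least $e^{-2n}$. So if $L\ge n$, then $\mu_{\ell,n}(\cE)\ge\mu_0(\cE)^3$, and any $C_\ell\ge3$ will do.

Assume that $L<n$. Write $\mu=\mu_{\ell+1,n}$ and $L'=C(1+L)+\eps n+2$. The induction hypothesis gives
\begin{equation}\label{eq:start}
\mu(\cE)\ge e^{2-L'}.
\end{equation}

\emph{Step 1: the possible values of column $\ell$.} Let $R_0$ consist of the free rows and the rows probed in column $\ell$. The \emph{context} $\Gamma$ consists of $z(W)$, $\Pi_\ell$, all columns other than $\ell$, and the cells of column $\ell$ in the rows $R_0$. Let $\cA(\Gamma)$ be the set of values of column $\ell$ that agree with $\Gamma$ on $R_0$ and that, together with the other columns, give the same value of $z$ and satisfy $(W,\Pi_\ell)\in E$.

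Suppose $\cE$ occurs. If we keep $X$ fixed and replace column $\ell$ by any member of $\cA(\Gamma)$, the player sees the same information, so the run is unchanged. By (P3) we obtain the following.
\begin{quote}
$(*)$\quad Under $\mu$, conditioned on the configuration, on $\Gamma$ and on $\cE$, column $\ell$ is uniform in $\cA(\Gamma)$.
\end{quote}

Let $\Delta=S\ln2+H_\ell+L'$. Since $L<n\le S$, we have $\Delta\le S(\log K)^{O(1)}$. Call $\Gamma$ \emph{thin} if $\cA(\Gamma)$ contains less than an $e^{-\Delta}$ fraction of the columns that agree with $\Gamma$ on $R_0$. Fix candidate values for $z$ and $\Pi_\ell$, which also fixes $R_0$. Given the other columns and the cells in the rows $R_0$, column $\ell$ lies in the corresponding set $\cA$ with probability below $e^{-\Delta}$ whenever that context is thin. A union bound over the candidate values gives
\begin{equation}\label{eq:thin}
\mu(\cE\text{ and }\Gamma\text{ is thin})\le e^{-L'}.
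\end{equation}

\emph{Step 2: the test.} The context is a function of $W$ and $\Pi_\ell$, so a test may depend on it. If $\Gamma$ is thin, let every $B_u$ be empty. Otherwise maintain a set $\cA$ of columns, initially $\cA(\Gamma)$, and a set of \emph{used} rows, initially $R_0$. Let $B_u$ consist of the pairs $(w,x)$ such that $w$ is used, or such that a uniform member of $\cA$ has $x$ in row $w$ with probability less than $(1-\alpha)/|\Omega_\ell|$. If $u$ passes, restrict $\cA$ to the columns with $x_u$ in row $w_u$, and declare $w_u$ used.

We check that $B_u$ is small enough. Regard $\cA$ as a set of assignments to the unused rows. Each passing node multiplies its density by at least $1-\alpha$, so the density is always at least $e^{-\Delta-K^r}$. For an unused row $w$, let $D_w$ be the relative entropy of its distribution under $\cA$ from the uniform distribution. Subadditivity of entropy gives $\sum_wD_w\le\Delta+K^r$.

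Let $f_w$ be the fraction of blocks $x$ with $(w,x)\in B_u$. The distribution of row $w$ is at total variation distance at least $\alpha f_w$ from uniform, so Pinsker's inequality gives $2\alpha^2f_w^2\le D_w$. At most $(r+2)K^r$ rows are used. By the Cauchy--Schwarz inequality, the density of $B_u$ is at most
\[
\frac{(r+2)K^r}{m}+\sqrt{\frac{\Delta+K^r}{2\alpha^2m}}\ \le\ K^{-3/10}(\log K)^{O(1)}\ \le\ \alpha .
\]
We have therefore defined a test.

Put $k=8CL'+(C+M\eps n)\ln K$. By Lemma~\ref{lem:test}, the probability under $\mu$ that the protocol accepts with score at least $k$ is at most $e^{-L'}$. The number of marks exceeds $2n+L'$ with probability at most $\exp((e-1)n-2n-L')\le e^{-L'}$. Call an outcome \emph{good} if $\cE$ occurs, $\Gamma$ is not thin, the score is below $k$, and there are at most $2n+L'$ marks. By~\eqref{eq:start} and~\eqref{eq:thin},
\begin{equation}\label{eq:good}
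\mu(\text{good})\ge(e^2-3)e^{-L'}\ge e^{-L'}.
\end{equation}

\emph{Step 3: planting the nodes that pass.} By (P2), replacing the block $x_u$ by $W(w_u,\ell)$ has the same effect as weighting each outcome by $|\Omega_\ell|\cdot\mathbf 1[x_u=W(w_u,\ell)]$. Let $t$ be the number of ready nodes, and let $U$ range over the sets of ready nodes. Then
\[
\mu_{\ell,n}(\cE)=\mathbb E_\mu\Bigl[\mathbf 1_{\cE}\sum_U(1-\alpha)^{|U|}\alpha^{t-|U|}\prod_{u\in U}|\Omega_\ell|\,\mathbf 1[x_u=W(w_u,\ell)]\Bigr].
\]
Keep only the good outcomes, and only the term in which $U$ is the set of passing nodes. When $\cE$ occurs, the configuration and $\Gamma$ determine both $U$ and whether the outcome is good. By $(*)$, the chain rule and the definition of passing, the conditional expectation of the product is at least $(1-\alpha)^{|U|}$. Using~\eqref{eq:good}, we obtain
\[
\mu_{\ell,n}(\cE)\ \ge\ e^{-L'}(1-\alpha)^{2(2n+L')}\alpha^k .
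\]
Since $\alpha\le\eps$, it follows that
\begin{align*}
\ln\bigl(1/\mu_{\ell,n}(\cE)\bigr)&\le L'+4\alpha(2n+L')+k\ln K\\
&\le C_\ell\,(1+L+M\eps n)
\end{align*}
for a suitable $C_\ell=O(C^2\log^2K)$ with $C_\ell\ge3$. Finally, $M\eps=\eps_\ell/M$ and $C_\ell\le M$, so $C_\ell M\eps n\le\eps_\ell n$. This proves the bound.
\end{proof}

\section{From the Game to Node Expansions}\label{sec:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose a scheme succeeds with probability at least $\tau$. Fix its random bits so that this remains true. Modify the algorithm so that it removes any backtracking from its answer and then retraces that answer from $start$ by forward expansions. It now makes at most $T'=T+d$ expansions, and a successful run generates every state of the optimal path in the forward direction.

From now on, draw the names independently and uniformly. They are distinct with probability at least $1-|G|^22^{-\lambda}\ge1-1/N$. Extend the scheme arbitrarily to repeated names and inconsistent replies, keeping the limit of $T'$ expansions. Ties in sorting are broken by a fixed order on positions.

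\emph{Parameters.} Increase $S$ to $\lceil\sqrt N\rceil$ if it is smaller, and put $Q=N/S$. Then $Q\le S$ and $1\le T\le2QN^{-\delta}$. Let
\[
q=\lfloor\delta d/8\rfloor,\qquad K=b^q=\Theta(N^{\delta/8}).
\]
We have $T\le2Q/K^8$, so for large $d$
\begin{equation}\label{eq:names}
(b+1)T'\le Q/K^7 .
\end{equation}
Let $r$ be the largest integer with $K^{r+2}\le Q$. Then $r\ge2$, and $r$ is bounded in terms of $\delta$. Also $K^r\le S\le N\le K^{c_0}$ for a constant $c_0$. We can therefore use the game with these parameters and $m=KS$. We shall derive a contradiction from $\tau\ge1/M$. This proves the theorem, since $M\ge N^c$ for a constant $c>0$.

\emph{Items.} The \emph{horizon} of a start state is the tree of states reachable from it in at most $N$ forward steps. All forward expansions take place within it. In $\Gd$ it is a complete $b$-ary tree of height $d$. In $\Gu$ we regard it as a complete $b$-ary tree of height $N$ with one spare branch at the root, where the spare branch is chosen off the solution path.

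The vertices at depth $(\ell-1)q$ of the $b$-ary tree are the nodes at level $\ell$, for $1\le\ell\le r$. Level $r$ thus lies at depth $a=(r-1)q\le d/2$. The item at a node assigns a name to every vertex of its subtree, and a pointer to every level-$r$ node in that subtree. The names in the spare branch are part of the label at level 1.

A block in $\Omega_r$ assigns names to the subtree of a level-$r$ node. For $\ell<r$, a block in $\Omega_\ell$ is an item at level $\ell$ with its leftmost child item removed. The map $\join_i$ fills this gap and then applies a fixed tree automorphism that moves the leftmost level-$(\ell+1)$ subtree to position $i$, preserving the order within that subtree. These maps are bijections of the required kind.

\emph{The array.} At least $b^{d-a}=N/K^{r-1}\ge m$ states have distance $d-a$ to $goal$. Choose $m$ distinct ones uniformly at random. For the $w$th, choose a uniformly random start state $s_w$ whose optimal path passes through it. Each $s_w$ is then a uniform start state, and the selection is independent of the names.

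Let $s_w=v_0,v_1,\dots,v_d=goal$ be the optimal path, and order the horizon of $s_w$ so that this path is leftmost. For $\ell<r$, cell $W(w,\ell)$ holds the names of the states that lie in the subtree of $v_{(\ell-1)q}$ but not in that of $v_{\ell q}$. Cell $W(w,r)$ holds the name of $v_a$. All pointers in these cells, and all names strictly below $v_a$, are filled with independent uniform dummy values.

A state is \emph{hidden} if its name has been placed in $W$. In the underlying tree, every hidden state of row $w$ is joined to $goal$ through $v_a$. Different rows therefore hide different states. Hence $W$ is uniform, and it is independent of the selection and of the names that are not hidden.

For $\ell<r$, a state hidden in cell $(w,\ell)$ is joined to $goal$ through $v_{\ell q}$, which is uniform among at least $N/K^\ell$ states at the same distance from $goal$. For $\ell=r$ the hidden state is $v_a$, which is uniform among at least $N/K^{r-1}$ states. Consequently, for any fixed state and any $\ell$,
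\begin{equation}\label{eq:hidden}
\Pr[\text{the state is hidden in column }\ell]\le mK^\ell/N=K^{\ell+1}/Q .
\end{equation}

\emph{The protocol.} For a given selection and given names of the states that are not hidden, let $z(W)$ be the table produced by the preprocessor. There are no free rows. The player runs the search algorithm $K$ times, once for each tree of $X$.
\begin{itemize}
\item The name of $start$ and the replies to forward expansions are read from that tree.
\item The replies to backward expansions are read from $G$. When a hidden name is needed, the player probes the cell that holds it.
\item Whenever a forward expansion generates a level-$r$ node, with item $(w,x)$, the player probes $W(w,r)$ and rejects if it equals $x$.
\end{itemize}
The player also rejects if it is about to exceed the probe limit of any column. Otherwise it accepts.

\emph{Fresh inputs are accepted.} Let the selection and names be random, and let $X$ be uniform and independent of them. Consider the $K$ runs carried to completion without any rejection. They depend on $X$ and the names, but not on the selection. By~\eqref{eq:names} their expansions reveal at most $Q/K^6$ names in total.

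By~\eqref{eq:hidden}, backward expansions cause at most $K^{\ell-5}$ probes of column $\ell$ in expectation. They cause more than $K^{\ell-1}/2$ with probability at most $2K^{-4}$. The checks at level $r$ add at most $Q/K^6<K^{r-3}$ probes of column $r$. Some check finds equality with probability at most $K^r2^{-\lambda}\le N^{-2}$. The player thus rejects with probability $O(K^{-4})$.

Call row $w$ \emph{solved} if the names in $G$ are distinct and the scheme solves the instance with start $s_w$. Let $\phi$ be the fraction of rows that are solved. Its expectation is at least $\tau(1-1/N)$, so $\phi\ge\tau/4$ with probability at least $\tau/2$. Since $\tau\ge1/M$, the event
\[
\cE=\{\text{the player accepts and }\phi\ge\tau/4\}
\]
has probability at least $\tau/4$. Fix the selection and the names that are not hidden so that this remains true. Now $\phi$ is a function of $W$, and $\cE$ is a 1-event with $\mu_0(\cE)\ge1/(4M)$. Theorem~\ref{thm:plant} with $n=K/100$ gives
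\begin{equation}\label{eq:final}
\mu_{1,n}(\cE)\ \ge\ \exp\bigl(-K/M^2-(\log K)^{O(1)}\bigr).
\end{equation}

\emph{Planted inputs are rejected.} Suppose a node at level 1 is planted from a solved row $w$. Up to an automorphism, its tree is the horizon of $s_w$, with the true names everywhere except strictly below $v_a$. Replies are sorted by name, so the automorphism does not affect the search. The simulated run agrees with the true run from $s_w$ until a forward expansion generates $v_a$, and this must happen because the true run succeeds. The item at that node is $(w,W(w,r))$. The player therefore rejects, if it has not already done so.

Fix $W$ with $\phi\ge\tau/4$. By (P1) and (P2), under $\mu_{1,n}$ each of the $K$ nodes at level 1 is independently planted from a solved row with probability at least
\[
(1-\alpha)\cdot\frac{0.9}{100}\cdot\frac\tau4\ \ge\ \frac\tau{500}.
\]
Hence
\[
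\mu_{1,n}(\cE)\le\exp(-\tau K/500)\le\exp\bigl(-K/(500M)\bigr).
\]
For large $K$ this contradicts~\eqref{eq:final}.
\end{proof}

The proof uses only the number of names read on the backward side, and not the way in which their positions were reached. Theorem~\ref{thm:main} therefore still holds if the algorithm may also, at the cost of one expansion, read the name of any state specified by its position in $G$. In particular, the table may direct the search straight to landmarks or perimeter states by giving their positions.

\section{Conclusion}

For randomly named uniform trees, we have determined the best number of expansions achievable with a precomputed table of a given size, up to a factor $N^{o(1)}$. The optimum is attained by ignoring the table or by searching in one direction only. In this model, no choice of heuristic and no algorithm obtains a polynomial gain from combining the two techniques.

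The theorem does not cover tables built for a known start state, or domains whose names or cycles have structure that a heuristic can exploit. It shows that a polynomial gain must rely on some feature absent from our model, and cannot come from a method that works on every black-box state space. Two questions remain open here. One is whether the factor $N^{o(1)}$ can be made polylogarithmic. The other is whether the same tradeoff holds for shortest paths in a random regular graph with only about $N$ states.

\end{document}
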